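\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\av}[1]{\langle #1\rangle}

\title{{\huge When is Gradient All You Get?}\\[0.5ex]
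\Large The Step Size of Consensus-Based Optimization and a Sharp Threshold for its Gradient Flow Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Riedl, Klock, Geldhauser and Fornasier described the motion of the consensus point in consensus-based optimization (CBO) as a gradient step of size $\tau$ plus a perturbation. Their bound on the perturbation contains a term $\CO(\tau)$, which is as large as the step itself. For the same finite-particle algorithm, started from a narrow Gaussian, we identify the step size and show that the perturbation is of lower order. The objective only needs a Lipschitz gradient, and the dependence on all parameters is explicit. At critical noise and with $\tau^{-2}$ particles, the perturbation is at most $\tau^{3/2-\kappa}$, and at most $\tau^{2-\kappa}$ at low temperature and weak noise, for any $\kappa>0$. If the drift step $\lambda\Delta t$ is within $c\,\tau\log(1/\tau)$ of $2$, the approximation lasts for $1/\tau$ iterations and CBO converges to the gradient flow. Conversely, in the mean-square stable range of parameters, this window is necessary up to the value of $c$, whatever the initial distribution.
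\end{abstract}

\section{Introduction}

Consensus-based optimization (CBO) \cite{PTTM,CJLZ} minimizes a function $\CE:\bbR^d\to\bbR$ from function values alone. A swarm of $N$ particles drifts at rate $\lambda$ towards its consensus point, an average with Gibbs weights at inverse temperature $\alpha$, and is subject to multiplicative noise of strength $\sigma$. Most of the theory concerns convergence to global minimizers \cite{CCTT,FKR,HJK}.

Riedl, Klock, Geldhauser and Fornasier \cite{RKGF} asked which path the consensus point $x_k$ takes. Their main result \cite[Theorem~3.1]{RKGF} concerns $L$-smooth objectives that attain their minimum and satisfy growth conditions. It states that, for time step $\Delta t$, small $\tau$ and $\alpha\gtrsim\tau^{-1}d\log d$,
\begin{equation}\label{eq:GD}
x_k=x_{k-1}-\tau\nabla\CE(x_{k-1})+g_k,
\end{equation}
where, with high probability,
\begin{equation}\label{eq:old}
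\N{g_k}=\CO\big(|\lambda-1/\Delta t|+\sigma\sqrt{\Delta t}+\sqrt{\tau/\alpha}+N^{-1/2}\big)+\CO(\tau).
\end{equation}
Because of the last term, \eqref{eq:old} does not determine whether $x_k$ moves downhill, and the authors conjecture that this term can be removed. Moreover, the constants in their proof grow at least exponentially in $\alpha$ and in the number of iterations, so the estimate does not reach the time scale $k\approx1/\tau$ of gradient descent (GD). Sharper estimates have since been found for related schemes whose sampling width is prescribed from outside \cite{RBW,MPV,CPV,NLMV,BDP}. To our knowledge, no estimate $g_k=o(\tau)$ and no gradient flow limit have been established for CBO itself.

\paragraph{Contributions}
Theorem~\ref{thm:main} shows that a swarm of small initial width $r$ performs gradient steps of size
\[
\tau_k=\alpha r^2\Delta t\,(\sigma^2-\lambda+\lambda^2\Delta t)\,\big((1-\lambda\Delta t)^2+\sigma^2\Delta t\big)^{k-1},
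\]
with an explicit error of lower order. It covers all values of $\lambda$, $\sigma$ and $\Delta t$ and needs no lower bound on $\alpha$. At the critical noise level $\sigma^2=2\lambda-\lambda^2\Delta t$ the step size is constant. There we obtain \eqref{eq:GD} with $\N{g_k}\le\tau^{3/2-\kappa}$, and with $\N{g_k}\le\tau^{2-\kappa}$ at the temperature used in \cite{RKGF} (Corollary~\ref{cor:const}). For $\lambda\Delta t$ close to $2$ these bounds hold for $1/\tau$ iterations.

Theorem~\ref{thm:threshold} is a converse. A mean-square stable CBO scheme can follow GD for that long only if $2-\lambda\Delta t=\CO(\tau\log(1/\tau))$, and this order is attained. Thus the gradient flow appears when the particles are nearly \emph{reflected} through the consensus point. It does not appear in the regime $\lambda\Delta t\approx1$ of \eqref{eq:old}, where the term $\CO(\tau)$ cannot be removed (Proposition~\ref{prop:counter}).

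\paragraph{Organization}
Section~\ref{sec:ass} gives the assumptions and Section~\ref{sec:main} the algorithm and the results. Section~\ref{sec:known} discusses earlier work. Section~\ref{sec:proof} proves the main result and its corollary, Section~\ref{sec:threshold} proves the threshold, and Section~\ref{sec:concl} concludes.

\paragraph{Notation}
We write $\N{\cdot}$ for the Euclidean norm of a vector or tensor, $\N{\cdot}_{\rm op}$ for the operator norm, and $\odot$ for the coordinatewise product. A scalar added to a vector is added to each coordinate. For a family $u=(u^i)_{i\le N}$ let $\av{u}=\frac1N\sum_iu^i$. Given real numbers $f=(f^i)_{i\le N}$, the mean and covariance matrix of $u$ under weights proportional to $e^{-f^i}$ are $\av{u}_f$ and $\Cov_f(u)$. The letters $c$ and $C$ denote positive absolute constants.

\section{The class of objective functions and initial data}\label{sec:ass}

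\begin{assumption}\label{asm}
In Theorem~\ref{thm:main} and Corollary~\ref{cor:const} we assume that
\begin{enumerate}[label=A\arabic*,leftmargin=35pt]
\item\label{A1} $\CE$ is $L$-smooth, that is, differentiable with $\N{\nabla\CE(x)-\nabla\CE(y)}\le L\N{x-y}$ on $\bbR^d$;
\item\label{A2} the initial distribution is $\rho_0=\CN(m,r^2\Id)$ with $m\in\bbR^d$ and $r>0$.
\end{enumerate}
\end{assumption}

Condition \ref{A1} is also required in \cite[Theorem~3.1]{RKGF}. We do not need a minimizer or any further growth condition. Condition \ref{A2}, which we use with small $r$, is more restrictive than the setting of \cite{RKGF}. Some restriction of this kind is needed: the width $r$ sets the step size, and Theorem~\ref{thm:threshold} shows that the initial swarm must be narrow for GD to be followed on its own time scale. Proposition~\ref{prop:any} gives a pathwise version of the expansion for arbitrary $\rho_0$.

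\section{Consensus-based optimization and the main results}\label{sec:main}

Let $\alpha,\lambda,\sigma,\Delta t>0$. The particles $X_0^1,\dots,X_0^N$ are drawn independently from $\rho_0$ and evolve by
\begin{equation}\label{eq:CBO}
\begin{aligned}
X_k^i&=X_{k-1}^i-\lambda\Delta t\,(X_{k-1}^i-x_{k-1})+\sigma\sqrt{\Delta t}\;\xi_k^i\odot(X_{k-1}^i-x_{k-1}),\\
x_k&=\frac{\sum_iX_k^i\,e^{-\alpha\CE(X_k^i)}}{\sum_ie^{-\alpha\CE(X_k^i)}},
\end{aligned}
\end{equation}
with independent standard Gaussian vectors $\xi_k^i$. This is the scheme of \cite{RKGF}, except that our $x_0$ denotes the initial consensus point and not a sample from $\rho_0$. Let $\CF_k$ be generated by the initial data and the noise up to step $k$, and put
\[
\gamma=\lambda\Delta t,\qquad a=1-\gamma,\qquad s=\sigma\sqrt{\Delta t},\qquad\theta=a^2+s^2.
\]
The update then reads
\begin{equation}\label{eq:mult}
X_k^i-x_{k-1}=(a+s\xi_k^i)\odot(X_{k-1}^i-x_{k-1}).
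\end{equation}
We call the parameters \emph{mean-square stable} if $\theta\le1$ and \emph{critical} if $\theta=1$. The inequality $\theta\le1$ is the time-discrete form of the usual condition $\sigma^2\le2\lambda$; compare \cite{CJLZ,HJK,GHN}. The noise enters the mean of the swarm through
\[
\zeta_k=s\,\av{\xi_k\odot(X_{k-1}-x_{k-1})},
\]
which is a centered Gaussian vector given $\CF_{k-1}$.

Fix a number of iterations $K\ge1$, a failure probability $\delta\in(0,1)$ and a gradient level $G>0$. Let $r_k=r\theta^{k/2}$ and $\bar r=\max_{0\le k\le K}r_k$, and define
\begin{equation}\label{eq:par}
\begin{gathered}
\ell=\log\frac{16dNK}{\delta},\qquad S=s\sqrt{K\ell/\theta},\qquad M=5e^{2S}\big(\sqrt d+\sqrt{2\ell}\big),\\
\beta=\alpha\bar rG,\qquad\varepsilon=M^6\big(S\beta+e^{\beta M}N^{-1/2}\big).
\end{gathered}
\end{equation}
Here $S$ measures the accumulated noise, $Mr_k$ the radius of the swarm, and $\beta$ the variation of $\alpha\CE$ over one standard deviation of the swarm.

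\begin{theorem}[CBO performs gradient steps up to lower-order errors (main result)]\label{thm:main}
Let Assumption~\ref{asm} hold, and suppose that $\varepsilon\le1$ and $LM\bar r\le G$. With probability at least $1-\delta$, we have $\N{x_0-m}\le Mr$ and, for every $k\in\{1,\dots,K\}$ with $\max_{j<k}\N{\nabla\CE(x_j)}\le G$,
\begin{equation}\label{eq:main}
x_k=x_{k-1}-\tau_k\nabla\CE(x_{k-1})+\zeta_k+b_k,\qquad\tau_k=\alpha(r_k^2-ar_{k-1}^2),
\end{equation}
where
\begin{equation}\label{eq:mainbound}
\N{\zeta_k}\le\frac{4M^2s\,r_{k-1}}{\sqrt N},\qquad
\N{b_k}\le C\alpha\big(r_k^2+|a|r_{k-1}^2\big)\Big(\varepsilon\N{\nabla\CE(x_{k-1})}+LM^3\bar r\Big).
\end{equation}
\end{theorem}

For $\lambda\Delta t\ge1$ the prefactor $\alpha(r_k^2+|a|r_{k-1}^2)$ is exactly $\tau_k$. For a first reading, fix $\CE,\lambda,\sigma,\Delta t,\alpha,K,\delta$ and $G>\N{\nabla\CE(m)}$, and let $r\to0$ with $N=\lceil r^{-4}\rceil$. Then $M=r^{-o(1)}$ and $\N{\zeta_k+b_k}\le r^{3-o(1)}$, whereas $\tau_k$ is a fixed multiple of $r^2$ with the sign of $\sigma^2-\lambda+\lambda^2\Delta t$. The consensus point of a narrow swarm therefore descends if $\sigma^2>\lambda(1-\lambda\Delta t)$ and \emph{ascends} if $\sigma^2<\lambda(1-\lambda\Delta t)$. In the second case the contraction of the swarm pulls the consensus point back faster than the swarm advances.

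For critical parameters, $\tau_k=\alpha\gamma r^2$ does not depend on $k$, and we can compare directly with \eqref{eq:old}.

\begin{corollary}[Constant step size and gradient flow limit]\label{cor:const}
Fix $d$, positive numbers $L,G_0,T,\gamma_0,\alpha_0$, an exponent $\mu\in[0,1)$ and $0<\kappa<(1-\mu)/2$. There is $c_\kappa>0$, depending only on $\kappa$, such that the following holds for all $\tau$ below a threshold that depends only on these data. Let Assumption~\ref{asm} hold with $\N{\nabla\CE(m)}\le G_0$, and let
\[
\theta=1,\qquad\gamma\ge\gamma_0,\qquad r^2=\frac{\tau}{\alpha\gamma},\qquad N=\lceil\tau^{-2}\rceil,\qquad K\le T/\tau.
\]
Define $g_k$ by \eqref{eq:GD}, and let $\dot y=-\nabla\CE(y)$, $y(0)=m$. With probability at least $1-\tau$, for all $1\le k\le K$:
\begin{enumerate}[label=(\alph*)]
\item if $\alpha=\tau^{-\mu}$ and $K\sigma^2\Delta t\le c_\kappa\log(1/\tau)$, then $\N{x_0-m}\le\tau^{(1+\mu)/2-\kappa}$ and
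\[
\N{g_k}\le\tau^{1-\kappa}\Big(\sqrt{\alpha\tau}\,\N{\nabla\CE(x_{k-1})}+\sqrt{\tau/\alpha}\Big),\qquad\N{x_k-y(k\tau)}\le\tau^{(1-\mu)/2-\kappa};
\]
\item if $\alpha=\alpha_0/\tau$ and $K\sigma^2\Delta t\le\tau^2$, then $\N{g_k}\le\tau^{2-\kappa}$ and $\N{x_k-y(k\tau)}\le\tau^{1-\kappa}$.
\end{enumerate}
\end{corollary}

With $\mu=0$, part (a) gives $g_k=\CO(\tau^{3/2-\kappa})$. This includes the drift $\lambda=1/\Delta t$ of \cite{RKGF}, with $\sigma^2\Delta t=1$, for $c_\kappa\log(1/\tau)$ iterations. Part (b) includes their temperature scale $\alpha\asymp\tau^{-1}d\log d$. Critical parameters satisfy $\sigma^2\Delta t=\gamma(2-\gamma)$, so both parts allow $K=\lfloor T/\tau\rfloor$ when $\gamma$ is close enough to $2$. Our second theorem determines how close it has to be.

\begin{definition}\label{def:resolve}
Fix $d$, and let $\lambda,\sigma,\Delta t,\alpha,N$ and an arbitrary initial distribution $\rho_0$ depend on a parameter $\tau\to0$. This family \emph{resolves GD} if, for every family of $1$-smooth objectives $\CE=\CE_\tau$ with $z:=\N{\nabla\CE(0)}\in[\tau^{2/3},1]$, the perturbations in \eqref{eq:GD} satisfy
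\[
\frac{\N{x_0}}{z}+\max_{1\le k\le1/\tau}\frac{\N{g_k}}{\tau z}\longrightarrow0\qquad\text{in probability.}
\]
\end{definition}

In words, CBO reproduces GD started at the origin, for one unit of time and with vanishing relative error, provided that the initial gradient is not too small.

\begin{theorem}[Sharp threshold for following GD]\label{thm:threshold}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\theta=1$ and $2-\lambda\Delta t\le c\,\tau\log(1/\tau)$, then the choice $\alpha=\tau^{-1/2}$, $N=\lceil\tau^{-2}\rceil$, $\rho_0=\CN(0,\frac{\tau}{\alpha\gamma}\Id)$ resolves GD.
\item Let any family with $\theta\le1$, $\alpha\ge1$ and $\log N\le\tau^{-1/5}$ resolve GD. Then, for all small $\tau$,
\[
\tfrac12\sigma^2\Delta t\le2-\lambda\Delta t\le C\,\tau\log(1/\tau)\qquad\text{and}\qquad N\ge e^{\alpha\tau/13}.
\]
Moreover, $\alpha\av{\N{X_0}^2}\to0$ in probability.
\end{enumerate}
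\end{theorem}

The lower bound on $N$ shows that an exponential cost of low temperature, which enters \eqref{eq:par} through $e^{\beta M}$, cannot be avoided.

\section{Consensus hopping follows gradient descent}\label{sec:known}

The proof of \eqref{eq:old} passes through the consensus hopping (CH) scheme. Its next iterate is the Gibbs-weighted mean of a Gaussian with fixed variance of order $\tau/\alpha$, centered at the current iterate. The term $\CO(\tau)$ arises when a CH step is compared with a proximal step.

That comparison is now well understood. For weakly convex objectives, Morales, P\'erez-Aros and Vilches \cite{MPV} and Contador, P\'erez-Aros and Vilches \cite{CPV} give explicit bounds on the distance between the two steps, which is $\CO(\alpha^{-1/2})$. Naldi, Labarri\`ere, Molinari and Villa \cite{NLMV} analyze CH at fixed temperature, including its Monte Carlo version. The estimate closest to ours is due to Roith, Bungert and Wacker \cite[Proposition~2.1]{RBW}. For an $L$-smooth objective with bounded gradient and $\tau(1+\alpha)\ll1$, they show that a CH step with infinitely many samples is a gradient step up to $\CO(\sqrt{\tau^3\alpha}+\sqrt{\tau^3/\alpha})$. Corollary~\ref{cor:const}(a) attains this rate, up to the factor $\tau^{-\kappa}$, along the trajectory of the finite system \eqref{eq:CBO}.

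There are also results for CBO with the multiplicative noise replaced by noise of constant intensity. Bianchi, Dragomir and Priser \cite{BDP} relate its mean-field dynamics to a proximal flow. Fornasier, Huang, Klemenc and Malaspina \cite{FHKM} connect it to CH and prove global convergence.

In all these schemes, fresh noise of a prescribed size restores the width of the swarm. In \eqref{eq:CBO} nothing does, and a better analysis of CH cannot by itself improve \eqref{eq:old}.

\begin{proposition}\label{prop:counter}
If the constants in \eqref{eq:old} are independent of $\alpha,\sigma,N$, then the term $\CO(\tau)$ cannot be omitted or replaced by $o(\tau)$.
\end{proposition}

\begin{proof}
Take $d=1$, $\CE(x)=x^2/2$, $\rho_0$ uniform on $[1,2]$, $a=0$ and $s=1/N$. Let $t=s\max_{i\le N,\,k\le2}|\xi_k^i|$, which tends to $0$ in probability as $N\to\infty$. The consensus point lies in the convex hull of the swarm, so \eqref{eq:mult} gives $|x_1-x_0|\le t$ and $|x_2-x_1|\le2t^2$. Hence $|g_2|\ge\tau(1-t)-2t^2$ for every $\alpha$. The first term in \eqref{eq:old} tends to $0$ as $\alpha,N\to\infty$ with $\tau$ fixed.
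\end{proof}

\section{Consensus-based optimization follows gradient descent}\label{sec:proof}

\textbf{From the consensus point to the covariance.}
Let $h_k=\av{X_k}-x_k$ be the offset between the mean and the consensus point. Averaging \eqref{eq:mult} gives
\begin{equation}\label{eq:identity}
\av{X_k}=x_{k-1}+ah_{k-1}+\zeta_k,\qquad\text{hence}\qquad x_k-x_{k-1}=ah_{k-1}-h_k+\zeta_k.
\end{equation}
By Lemma~\ref{lem:offset} below, $h_k$ is close to $\alpha$ times a weighted covariance of the swarm applied to the gradient. Such covariance-preconditioned gradients are familiar from ensemble Kalman inversion \cite{SS}. Our task is to control this covariance for many iterations.

\textbf{From CBO to a free swarm.}
We separate the part of the swarm that does not depend on the objective. Let $\vartheta=\sqrt\theta$ if $a\ge0$ and $\vartheta=-\sqrt\theta$ otherwise. Put $\hat a=a/\vartheta\in[0,1]$ and $\nu=s/\vartheta$, so that $\hat a^2+\nu^2=1$ and $K\nu^2=S^2/\ell$. Write $X_0^i=m+rZ^i$ and define
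\[
A_0^i=1,\qquad A_k^i=(\hat a+\nu\xi_k^i)\odot A_{k-1}^i,\qquad w_k^i=A_k^i\odot Z^i.
\]
The vectors $w_k^1,\dots,w_k^N$ are i.i.d. Define $v_k^i$ and $\eta_k$ by
\begin{equation}\label{eq:decomp}
X_k^i-x_k=r\vartheta^k(w_k^i+v_k^i+\eta_k),\qquad\av{v_k}=0.
\end{equation}
Then $\eta_k=h_k/(r\vartheta^k)-\av{w_k}$ and $v_0=0$, and \eqref{eq:mult} yields
\begin{equation}\label{eq:v}
v_k^i=\hat av_{k-1}^i+\nu\big(\xi_k^i\odot y^i-\av{\xi_k\odot y}\big),\qquad y^i=v_{k-1}^i+\eta_{k-1}.
\end{equation}
Thus the objective affects the shape of the swarm only through martingale increments proportional to $\nu$. For this reason our constants grow with $K\nu^2$ and only logarithmically with $K$ itself. Set
\[
H=24M^2\beta+M^2N^{-1/2},
\]
and let $\tilde v$ solve \eqref{eq:v} with $\tilde v_0=0$ and with $\eta_{k-1}$ replaced by $\eta_{k-1}\mathbf 1_{\{\N{\eta_{k-1}}\le H\}}$.

Since $\ell\ge2$, $M\ge15$ and $N\le e^\ell$, the hypothesis $\varepsilon\le1$ implies
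\begin{equation}\label{eq:small}
S\le\ell/2,\qquad\beta M\le\ell/2,\qquad\beta\le M,\qquad4M^2N^{-1/2}\le1.
\end{equation}

\subsection{Proof of the main result and its corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:max} and~\ref{lem:cov}, with probability at least $1-3\delta/4$ we have, for all $i\le N$ and $0\le k\le K$,
\begin{equation}\label{eq:good}
\begin{gathered}
\N{w_k^i}\le M,\qquad\N{\tilde v_k^i}\le\varrho:=48\varepsilon M^{-3},\qquad\N{\av{w_k}}\le M^2N^{-1/2},\\
\sup_{\N p\le\beta}\N{\Cov_{p\cdot w_k}(w_k)-\Id}_{\rm op}\le C\varepsilon.
\end{gathered}
\end{equation}
Note that $\varrho\le M$. Gaussian concentration \eqref{eq:gauss}, applied conditionally on $\CF_{k-1}$, shows that outside a further event of probability $Ke^{-\ell}\le\delta/16$,
\begin{equation}\label{eq:zeta}
\N{\zeta_k}\le MsN^{-1/2}\max_i\N{X_{k-1}^i-x_{k-1}}\qquad(1\le k\le K).
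\end{equation}
We work on the event where \eqref{eq:good} and \eqref{eq:zeta} hold. Since $x_0$ is a convex combination of the points $m+rw_0^i$, we have $\N{x_0-m}\le Mr$. Fix $k$ as in the theorem.

\textbf{The truncation is inactive.}
We show by induction that $v_j=\tilde v_j$ for $j\le k$. This holds for $j=0$. Suppose that it holds for some $j<k$. By \eqref{eq:decomp} and \eqref{eq:good}, the swarm $X_j$ lies in a ball of radius $2Mr_j$, and so does $x_j$. Therefore $\N{X_j^i-x_j}\le4Mr_j$ and
\[
\alpha|\CE(X_j^i)-\CE(x_j)|\le\alpha\big(4GMr_j+8LM^2r_j^2\big)\le12M\beta.
\]
Lemma~\ref{lem:tilt} gives $\N{h_j}\le24M^2\beta r_j$. Hence $\N{\eta_j}\le H$, and $v_{j+1}=\tilde v_{j+1}$.

\textbf{The covariance is nearly isotropic.}
For $j\le k$ put $u_j=w_j+v_j$, and let $\N p\le\beta$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:tilt}, respectively,
\begin{align*}
\N{\Cov_{p\cdot u_j}(u_j)-\Cov_{p\cdot u_j}(w_j)}_{\rm op}&\le2M\varrho+\varrho^2,\\
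\N{\Cov_{p\cdot u_j}(w_j)-\Cov_{p\cdot w_j}(w_j)}_{\rm op}&\le2M^2\beta\varrho.
\end{align*}
The right-hand sides sum to at most $5M^3\varrho=240\varepsilon$. With \eqref{eq:good} we obtain
\begin{equation}\label{eq:iso}
\sup_{\N p\le\beta}\N{\Cov_{p\cdot u_j}(u_j)-\Id}_{\rm op}\le C\varepsilon.
\end{equation}

\textbf{Concluding step.}
The bound on $\zeta_k$ in \eqref{eq:mainbound} follows from \eqref{eq:zeta} and $\N{X_{k-1}^i-x_{k-1}}\le4Mr_{k-1}$. Both $sr_{k-1}$ and $|a|r_{k-1}$ are at most $r_k$. So \eqref{eq:identity} and \eqref{eq:small} give
\[
\N{X_k^i-x_{k-1}}\le\N{X_k^i-\av{X_k}}+|a|\N{h_{k-1}}+\N{\zeta_k}\le9Mr_k.
\]
Apply Lemma~\ref{lem:offset} with $y=x_{k-1}$ and $D=9Mr_j$ to the swarms $X_j$, $j\in\{k-1,k\}$. The covariances in that lemma equal $r_j^2\Cov_{p\cdot u_j}(u_j)$ with $p=t\alpha r\vartheta^j\nabla\CE(x_{k-1})$, and $\N p\le\beta$. By \eqref{eq:iso},
\[
\N{h_j-\alpha r_j^2\nabla\CE(x_{k-1})}\le C\alpha r_j^2\big(\varepsilon\N{\nabla\CE(x_{k-1})}+LM^3r_j\big).
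\]
Inserting this into \eqref{eq:identity} proves \eqref{eq:main} and \eqref{eq:mainbound}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
We use Theorem~\ref{thm:main} with $\delta=\tau$ and $G=(G_0+2)e^{2LT}$. Implied constants may depend on the fixed data. We have $r_k=r$, $\tau_k=\tau$, $\alpha(1+|a|)r^2\le2\tau/\gamma_0$, and $\ell\le5\log(1/\tau)$ for small $\tau$.

In case (a), $S\le\sqrt{5c_\kappa}\log(1/\tau)$. For $c_\kappa$ small enough this gives $M\le\tau^{-\kappa/10}$. Also $\beta=\CO(\sqrt{\alpha\tau})$ and $r=\CO(\sqrt{\tau/\alpha})$. Hence $\beta M\to0$ and $\varepsilon=\CO(\tau^{-7\kappa/10}\sqrt{\alpha\tau})$.

In case (b), $S\le\tau\sqrt\ell$, $M=\CO(\sqrt\ell)$, $\beta=\CO(1)$ and $r=\CO(\tau)$. Hence $e^{\beta M}=\tau^{-o(1)}$ and $\varepsilon\le\tau^{1-o(1)}$.

In both cases the theorem applies, and the bound on $\zeta_k$ is at most $4M^2r\tau$. This gives the claimed bounds on $x_0-m$ and $g_k$, even with $\tau^{-\kappa}$ replaced by $\CO(\tau^{-7\kappa/10})$, as long as $\max_{j<k}\N{\nabla\CE(x_j)}\le G$. For such $k$ we have $\N{g_k}\le\tau(1+\N{\nabla\CE(x_{k-1})})$, and so
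\begin{equation}\label{eq:growth}
1+\N{\nabla\CE(x_k)}\le(1+2L\tau)\big(1+\N{\nabla\CE(x_{k-1})}\big).
\end{equation}
Since $1+\N{\nabla\CE(x_0)}\le G_0+2$, induction shows that the gradients stay below $G$ up to time $K$. Finally,
\[
\N{x_k-y(k\tau)}\le(1+L\tau)\N{x_{k-1}-y((k-1)\tau)}+\N{g_k}+\CO(\tau^2),
\]
and iterating this inequality gives the bounds on the trajectories.
\end{proof}

\subsection{Technical details connecting CBO with GD via the free swarm}

We use three standard facts. A centered Gaussian vector $Y$ with covariance $\Sigma$ satisfies \cite[Theorem~5.6]{BLM}
\begin{equation}\label{eq:gauss}
\bbP\Big(\N Y>\sqrt{\operatorname{tr}\Sigma}+\sqrt{2\ell\N\Sigma_{\rm op}}\Big)\le e^{-\ell}.
\end{equation}
By the bounded differences inequality \cite[Theorem~6.2]{BLM}, a function of $N$ independent variables that changes by at most $2F/N$ when one variable is changed exceeds its mean by more than $F\sqrt{2\ell/N}$ with probability at most $e^{-\ell}$. By Gaussian hypercontractivity \cite{Nelson}, for $\xi\sim\CN(0,1)$, $x,t\in\bbR$ and $q\ge2$,
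\begin{equation}\label{eq:hyper}
\N{x+t\xi}_{L^q}^2\le x^2+(q-1)t^2.
\end{equation}

\textbf{The offset is a preconditioned gradient.}
The next two lemmas are deterministic.

\begin{lemma}[Change of weights]\label{lem:tilt}
Let the points $u^i$ lie in a ball of radius $R$, and let the numbers $f^i-\tilde f^i$ lie in an interval of length $2F$. Then
\[
\N{\av u_f-\av u_{\tilde f}}\le RF,\qquad\N{\Cov_f(u)-\Cov_{\tilde f}(u)}_{\rm op}\le2R^2F.
\]
\end{lemma}

\begin{proof}
Let $\Delta=f-\tilde f$ and $f_t=\tilde f+t\Delta$, and let $\varphi$ be the component of $u$ along a unit vector. Under any weights, $\varphi$ has variance at most $R^2$ and $\Delta$ has variance at most $F^2$. Write $\varphi_t=\varphi-\av\varphi_{f_t}$ and $\Delta_t=\Delta-\av\Delta_{f_t}$. Then
\[
\tfrac{d}{dt}\av\varphi_{f_t}=-\av{\varphi_t\Delta_t}_{f_t},\qquad\tfrac{d}{dt}\av{\varphi_t^2}_{f_t}=-\av{\varphi_t^2\Delta_t}_{f_t}.
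\]
These are bounded in absolute value by $RF$ and $2R^2F$, since $|\Delta_t|\le2F$. Integrate over $[0,1]$.
\end{proof}

\begin{lemma}[Offset of a swarm]\label{lem:offset}
Let \ref{A1} hold, let $\N{X^i-y}\le D$ for all $i$, and let $x$ be the consensus point of $X$. Then
\[
\Big\|\av X-x-\alpha\int_0^1\Cov_{t\alpha\nabla\CE(y)\cdot X}(X)\,dt\;\nabla\CE(y)\Big\|\le\tfrac12\alpha LD^3.
\]
\end{lemma}

\begin{proof}
Let $f^i=\alpha\nabla\CE(y)\cdot X^i$. Up to a common constant, $f^i$ differs from $\alpha\CE(X^i)$ by at most $\alpha LD^2/2$. So $\N{x-\av X_f}\le\alpha LD^3/2$ by Lemma~\ref{lem:tilt}. It remains to integrate $\frac d{dt}\av X_{tf}=-\alpha\Cov_{tf}(X)\nabla\CE(y)$.
\end{proof}

These lemmas already give an expansion, with a random matrix as step size, under no condition on the parameters or on $\rho_0$.

\begin{proposition}[Arbitrary swarms]\label{prop:any}
Let \ref{A1} hold and let $k\ge1$. For $j\in\{k-1,k\}$ put $\Sigma_j=\Cov_0(X_j)$ and $D_j=\max_i\N{X_j^i-x_{k-1}}$. Then
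\[
x_k=x_{k-1}-\alpha(\Sigma_k-a\Sigma_{k-1})\nabla\CE(x_{k-1})+\zeta_k+b_k',
\]
where $\N{b_k'}\le\alpha\big(L/2+\alpha\N{\nabla\CE(x_{k-1})}^2\big)\big(D_k^3+|a|D_{k-1}^3\big)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:offset} to $X_j$ with $y=x_{k-1}$. By Lemma~\ref{lem:tilt}, the integrand differs from $\Sigma_j$ by at most $2t\alpha\N{\nabla\CE(x_{k-1})}D_j^3$. Now use \eqref{eq:identity}.
\end{proof}

\textbf{The swarm keeps its shape.}
For the rest of this section the hypotheses of Theorem~\ref{thm:main} are in force. Put $B=5e^{2S}$ and $\omega=5(e^{2S}-1)$. Then $2+\omega\le B$ and $\omega\le B\min\{1,2S\}$.

\begin{lemma}[Maximal bounds]\label{lem:max}
For $k\le K$, each coordinate of $A_k^i$ lies outside $[1-\omega,1+\omega]$ with probability at most $e^{-\ell}$. There is an event $\Omega_1$ of probability at least $1-\delta/4$ on which, for all $i\le N$ and $k\le K$,
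\[
\N{A_k^i-1}_\infty\le\omega,\qquad\N{Z^i}\le\sqrt d+\sqrt{2\ell},\qquad\N{w_k^i}\le M,\qquad\N{\tilde v_k^i}\le48\varepsilon M^{-3}.
\]
\end{lemma}

\begin{proof}
Fix a coordinate and omit it from the notation. Let $q=\ell/\max\{1,S\}$, which is at least $2$ by \eqref{eq:small}. Given $\CF_{k-1}$, the variable $\tilde v_k^i$ is Gaussian with mean $\hat a\tilde v_{k-1}^i$ and variance
\[
\nu^2\sum_l(\mathbf 1_{\{l=i\}}-1/N)^2(y^l)^2,\qquad|y^l|\le|\tilde v_{k-1}^l|+H.
\]
The coefficients in this sum add up to $1-1/N$. Let $n_k=\max_i\N{\tilde v_k^i}_{L^q}^2$. By \eqref{eq:hyper} and Minkowski's inequality in $L^{q/2}$,
\[
n_k\le n_{k-1}+2q\nu^2(n_{k-1}+H^2),\qquad\text{so}\qquad n_k\le H^2\big(e^{2qS^2/\ell}-1\big).
\]
By Markov's inequality, outside an event of probability $e^{-\ell}$,
\[
|\tilde v_k^i|\le He^{\ell/q}\big(e^{2qS^2/\ell}-1\big)^{1/2}\le4H(e^{2S}-1).
\]
For the last inequality, the factor multiplying $H$ in the middle is at most $e\sqrt{e^2-1}\,S\le7S$ if $S\le1$, and at most $e^{2S}$ if $S\ge1$.

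The sequence $R_k=A_k^i-\hat a^k$ satisfies $R_0=0$ and $R_k=\hat aR_{k-1}+\nu\xi_k^i(R_{k-1}+\hat a^{k-1})$. The same argument applies to it with $H=1$. Since $0\le1-\hat a^k\le K\nu^2\le S\le e^{2S}-1$, the first assertion follows.

Now use \eqref{eq:gauss} for the $Z^i$ and take a union bound over at most $3dNK$ events of probability $e^{-\ell}$. On the remaining event, $\N{w_k^i}\le B\N{Z^i}\le M$ and
\[
\N{\tilde v_k^i}\le\sqrt d\,\omega H\le M\min\{1,2S\}H\le48M^3(S\beta+N^{-1/2})\le48\varepsilon M^{-3}.\qedhere
\]
\end{proof}

\begin{lemma}[Weighted covariance of the free swarm]\label{lem:cov}
On a subset of $\Omega_1$ of probability at least $1-3\delta/4$, for all $0\le k\le K$,
\[
\N{\av{w_k}}\le M^2N^{-1/2},\qquad\sup_{\N p\le\beta}\N{\Cov_{p\cdot w_k}(w_k)-\Id}_{\rm op}\le C\varepsilon.
\]
\end{lemma}

\begin{proof}
Fix $k$. Obtain $\tilde A^i$ from $A_k^i$ by replacing every coordinate outside $[1-\omega,1+\omega]$ by $1$. Let $\tilde w^i=\tilde A^i\odot Z^i$, and let $I^i$ be the indicator of $\N{Z^i}\le\sqrt d+\sqrt{2\ell}$. The pairs $(\tilde w^i,I^i)$ are i.i.d., and $I^i\N{\tilde w^i}\le M$. On $\Omega_1$ we have $\tilde w^i=w_k^i$ and $I^i=1$. For $j=0,1,2$ and $\N p\le\beta$ define
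\[
\Phi_j(p)=\bbE\big[(\tilde w^1)^{\otimes j}e^{-p\cdot\tilde w^1}\big],\qquad\hat\Phi_j(p)=\av{I\,\tilde w^{\otimes j}e^{-p\cdot\tilde w}}.
\]

\textbf{The population covariance.}
Let $A$ and $\tilde A$ denote one coordinate of $A_k^1$ and $\tilde A^1$, and put $\Lambda(t)=\log\bbE e^{t\tilde A^2}$. Integrating out $Z^1$ gives $\log\Phi_0(p)=\sum_{n=1}^d\Lambda(p_n^2/2)$. Hence
\[
\Sigma(p):=\Phi_2/\Phi_0-(\Phi_1/\Phi_0)^{\otimes2}=\nabla^2\log\Phi_0(p)
\]
is diagonal, with entries $\Lambda'(p_n^2/2)+p_n^2\Lambda''(p_n^2/2)$. Since $|\tilde A^2-1|\le\omega B$, we have $0\le\Lambda''\le\omega^2B^2\le2SB^4$. Moreover, $\bbE A^2=1$ and $\bbE A^4=(1+4\nu^2-2\nu^4)^k\le e^{4S}$. By Lemma~\ref{lem:max} and the Cauchy--Schwarz inequality,
\[
|\Lambda'(0)-1|=\big|\bbE(A^2-1)\mathbf 1_{\{|A-1|>\omega\}}\big|\le e^{2S}e^{-\ell/2}\le MN^{-1/2}.
\]
Using $\beta\le M$, we conclude that
\begin{equation}\label{eq:pop}
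\N{\Sigma(p)-\Id}_{\rm op}\le3S\beta^2B^4+MN^{-1/2}\le C\varepsilon.
\end{equation}

\textbf{The sampling error.}
Let $\Delta_j=\sup_{\N p\le\beta}\N{\hat\Phi_j(p)-\bbE\hat\Phi_j(p)}$. Expanding the exponential and bounding the variance of each empirical tensor moment gives
\[
\bbE\Delta_j\le\sum_{n\ge0}\frac{\beta^n}{n!}\,\bbE\big\|\av{I\tilde w^{\otimes(n+j)}}-\bbE\av{I\tilde w^{\otimes(n+j)}}\big\|\le M^je^{\beta M}N^{-1/2}.
\]
Changing one sample changes $\Delta_j$ by at most $2M^je^{\beta M}/N$. So $\Delta_j\le M^{j+1}e^{\beta M}N^{-1/2}$ outside an event of probability $e^{-\ell}$. The same argument with $\beta=0$ and $j=1$ gives $\N{\av{I\tilde w}}\le M^2N^{-1/2}$, because $I^1\tilde w^1$ is symmetric. Over all $k$, these $4(K+1)$ exceptional events have total probability at most $\delta/2$. We remove them from $\Omega_1$.

By H\"older's inequality and \eqref{eq:gauss},
\[
\N{\bbE\hat\Phi_j-\Phi_j}\le\big(\bbE\N{\tilde w^1}^{4j}\big)^{1/4}\big(\bbE e^{-4p\cdot\tilde w^1}\big)^{1/4}e^{-\ell/2}\le CM^je^{2\beta^2B^2}N^{-1/2}.
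\]
Here $2\beta^2B^2\le\beta M$, because $\beta M\le\ell$ and $2\ell B^2\le M^2$. Therefore $\N{\hat\Phi_j-\Phi_j}\le M^j\iota$ uniformly in $p$, where $\iota=CMe^{\beta M}N^{-1/2}\le C\varepsilon M^{-5}$.

\textbf{Concluding step.}
Jensen's inequality gives $\Phi_0\ge1$, and $\N{\hat\Phi_j/\hat\Phi_0}\le M^j$ on $\Omega_1$. Thus
\[
\Big\|\frac{\hat\Phi_j}{\hat\Phi_0}-\frac{\Phi_j}{\Phi_0}\Big\|=\frac1{\Phi_0}\Big\|\hat\Phi_j-\Phi_j+\frac{\hat\Phi_j}{\hat\Phi_0}(\Phi_0-\hat\Phi_0)\Big\|\le2M^j\iota.
\]
It follows that $\N{\Cov_{p\cdot w_k}(w_k)-\Sigma(p)}_{\rm op}\le CM^2(\iota+\iota^2)\le C\varepsilon$. Combine this with \eqref{eq:pop}.
\end{proof}

\section{Following gradient descent for a long time requires reflection}\label{sec:threshold}

For $\theta=1$, multiplication by $a+s\xi$ preserves second moments but contracts moments of order between $0$ and $2$. This is a classical feature of products of random factors, see \cite{Kesten}. Lemma~\ref{lem:contract} below extends it to the interacting swarm, with a rate proportional to
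\[
\Gamma:=1-a^2=\gamma(2-\gamma)
\]
and uniformly in $N$. Note that $0<s^2\le\Gamma\le1$ when $\theta\le1$. A contracting swarm has only a limited distance to travel, an idea that also underlies the convergence proofs in \cite{CCTT,HJK}.

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}[Proof of (i)]
Apply Corollary~\ref{cor:const}(a) with $m=0$, $L=G_0=T=\gamma_0=1$, $\mu=1/2$, $\kappa=1/24$ and $K=\lfloor1/\tau\rfloor$. Its noise condition holds if $2c\le c_\kappa$. With probability at least $1-\tau$,
\[
\N{x_0}\le\tau^{17/24},\qquad\N{g_k}/\tau\le\tau^{5/24}\N{\nabla\CE(x_{k-1})}+\tau^{17/24}.
\]
As $\tau^{17/24}=o(z)$, inequality \eqref{eq:growth} holds with $z+\N{\nabla\CE}$ in place of $1+\N{\nabla\CE}$. Hence $\N{\nabla\CE(x_k)}\le Cz$ for $k\le K$, and the claim follows.
\end{proof}

\begin{proof}[Proof of (ii)]
If the objective depends on one coordinate only, that coordinate of the swarm is itself a CBO scheme. We may therefore assume $d=1$. Throughout, $o_{\bbP}(1)$ denotes a quantity that tends to $0$ in probability.

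\textbf{Step 1: the temperature cannot be too low.}
For $\CE(x)=-zx$, the normalized weights $p_i$ of a swarm $X$ satisfy $p_i\le e^{-\alpha z(\max_lX^l-X^i)}$. Its consensus point $x$ therefore obeys
\begin{equation}\label{eq:entropy}
0\le\max_iX^i-x\le\frac1{\alpha z}\sum_ip_i\log\frac1{p_i}\le\frac{\log N}{\alpha z}.
\end{equation}
Run the scheme for $z=1$ and $z=1/2$ with the same initial data and noise, and mark the second run by a prime. By \eqref{eq:entropy}, $|x_0-x_0'|\le2\alpha^{-1}\log N$. By \eqref{eq:mult} and \eqref{eq:entropy} at time $1$,
\[
|(x_1-x_0)-(x_1'-x_0')|\le\Big(1+\max_i|a+s\xi_1^i|\Big)\frac{2\log N}{\alpha}.
\]
Since the family resolves GD, the left-hand side is at least $\tau/3$ with probability tending to $1$. Also $\max_i|\xi_1^i|\le\sqrt{2\log(4N)}$ with probability at least $1/2$. So for small $\tau$,
\begin{equation}\label{eq:alpha}
\alpha\tau\le6\big(2+s\sqrt{2\log(4N)}\big)\log N.
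\end{equation}
In particular $1\le\alpha\le C\tau^{-13/10}\le\tau^{-4/3}$. Thus $z=\alpha^{-1/2}$ is admissible in Definition~\ref{def:resolve}.

\textbf{Step 2: the initial swarm is narrow.}
With this $z$ we test on the objectives $\pm zx$ and $\frac12(x-z)^2$. From now on all positions are divided by $z$. This leaves \eqref{eq:mult} unchanged, and the weights become $e^{\mp x}$ and $W(x)=e^{-(x-1)^2/2}$.

Let $\Lambda(t)=\log\av{e^{tX_0}}$. The initial consensus points for the two linear objectives are $\Lambda'(1)$ and $\Lambda'(-1)$, so both are $o_{\bbP}(1)$. By convexity, $\Lambda(\pm1)\le\pm\Lambda'(\pm1)$. Hence
\[
1+\tfrac12\av{X_0^2}\le\av{\cosh X_0}\le1+o_{\bbP}(1).
\]
In the original units, this is the last assertion of (ii).

For the rest of the proof we use the quadratic objective. Let $K=\lfloor1/\tau\rfloor$ and $k_0=\lceil K/2\rceil$. Definition~\ref{def:resolve} gives $\max_{k\le K}|x_k-1+(1-\tau)^k|=o_{\bbP}(1)$, and so
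\begin{equation}\label{eq:moves}
\max_{k\le K}|x_k-1|\le1+o_{\bbP}(1),\qquad x_K-x_{k_0}=e^{-1/2}-e^{-1}+o_{\bbP}(1).
\end{equation}

\textbf{Step 3: the swarm contracts.}
Let $U_k=X_k-\av{X_k}$ and $Q_k=Q(U_k)$, with $Q$ and $c_1$ from Lemma~\ref{lem:contract}. By Step 2, $Q_0=o_{\bbP}(1)$. By \eqref{eq:mult}, $U_{k+1}$ is obtained from $(U_k,h_k)$ by \eqref{eq:Uplus}. Suppose that
\begin{equation}\label{eq:stop}
|\av{X_k}-1|\le2\qquad\text{and}\qquad Q_k\le q_0,
\end{equation}
where $q_0\le1/100$ is a small absolute constant. The function $W$ is $1$-Lipschitz with values in $(0,1]$. Hence $\av{W(X_k)}\ge e^{-2}-3q_0\ge1/10$ and $|W(x)-W(y)|\le|x-y|^{1/2}$. For $q_0$ small enough it follows that
\begin{equation}\label{eq:hsmall}
|h_k|=\frac{\big|\big\langle U_k\,\big(W(X_k)-W(\av{X_k})\big)\big\rangle\big|}{\av{W(X_k)}}\le10\av{|U_k|^{3/2}}\le10(3Q_k)^{3/2}\le c_1Q_k.
\end{equation}
Let $k_*$ be the first time at which \eqref{eq:stop} fails. By Lemma~\ref{lem:contract}, conditionally on $\CF_0$, the process $Q_{k\wedge k_*}$ is a nonnegative supermartingale and
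\begin{equation}\label{eq:decay}
\bbE\big[Q_k\mathbf 1_{\{k\le k_*\}}\mid\CF_0\big]\le(1-c_1\Gamma)^kQ_0.
\end{equation}
The maximal inequality gives $\sup_kQ_{k\wedge k_*}=o_{\bbP}(1)$.

For $1\le k\le k_*$, the conditional variance of $\zeta_k$ is at most
\[
s^2\av{|U_{k-1}+h_{k-1}|}^2\le16\Gamma Q_{k-1}^2\le16\Gamma Q_{k-1}.
\]
By \eqref{eq:decay}, the sum of these variances has expectation at most $16Q_0/c_1$ given $\CF_0$. Doob's inequality yields $\sup_k|\sum_{j=1}^{k\wedge k_*}\zeta_j|=o_{\bbP}(1)$.

We deduce that $\bbP(k_*\le K)\to0$. Indeed, $\bbP(k_*=0)\to0$ by Step 2. On the event $1\le k_*\le K$ we have $Q_{k_*}=o_{\bbP}(1)$, and \eqref{eq:identity}, \eqref{eq:moves} and \eqref{eq:hsmall} give
\[
|\av{X_{k_*}}-1|\le|x_{k_*-1}-1|+|h_{k_*-1}|+|\zeta_{k_*}|\le1+o_{\bbP}(1).
\]
Since \eqref{eq:stop} fails at $k_*$, the probability of this event tends to $0$.

\textbf{Concluding step.}
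Summing \eqref{eq:identity} gives
\[
x_K-x_{k_0}=h_{k_0}-h_K+\sum_{k=k_0+1}^K\zeta_k-\gamma\sum_{k=k_0}^{K-1}h_k.
\]
The first three terms on the right are $o_{\bbP}(1)$ by Step 3. Since $e^{-1/2}-e^{-1}>1/5$, it follows from \eqref{eq:moves} and \eqref{eq:hsmall} that
\[
\gamma\sum_{k=k_0}^{K-1}Q_k\mathbf 1_{\{k\le k_*\}}\ge\frac15
\]
with probability tending to $1$. By \eqref{eq:decay}, the left-hand side has conditional expectation at most $\Xi Q_0$, where
\[
\Xi=\gamma\sum_{k=k_0}^{K-1}(1-c_1\Gamma)^k\le\min\Big\{\frac1{c_1(2-\gamma)},\;2Ke^{-c_1\Gamma K/2}\Big\}.
\]
As $Q_0=o_{\bbP}(1)$, Markov's inequality forces $\Xi\to\infty$. The first bound on $\Xi$ gives $\gamma\to2$, and the second gives $\Gamma\le2\log(2K)/(c_1K)$. For small $\tau$ we conclude that
\[
\tfrac12s^2\le\tfrac12\Gamma\le2-\gamma\le\Gamma\le C\tau\log(1/\tau).
\]
Finally, $s^2\log(4N)\to0$, so \eqref{eq:alpha} gives $\alpha\tau\le13\log N$.
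\end{proof}

\subsection{Technical details on the contraction of the swarm}

\begin{lemma}[Contraction up to critical noise]\label{lem:contract}
There is an absolute constant $c_1\in(0,1/2)$ and, for each $N$, a Borel function $Q$ on $\{U\in\bbR^N:\av U=0\}$ with
\[
\tfrac13\av{|U|^{3/2}}^{2/3}\le Q(U)\le2\av{U^2}^{1/2}
\]
and the following property. Let $\theta\le1$ and $|h|\le c_1Q(U)$, and put
\begin{equation}\label{eq:Uplus}
U_+^i=aU^i+s\big(\xi^i(U^i+h)-\av{\xi(U+h)}\big)
\end{equation}
with independent standard Gaussians $\xi^i$. Then $\bbE Q(U_+)\le(1-c_1\Gamma)Q(U)$.
\end{lemma}

\begin{proof}
We may assume $U\ne0$. We distinguish two cases by an absolute constant $N_0$, which is fixed in the first case.

\textbf{Many particles, $N>N_0$.}
We use a variant of the Amemiya formula for Orlicz norms. Let
\[
\psi(u)=(1+u^2)^{3/4},\qquad Q(U)=\inf_{\chi>0}\chi\av{\psi(U/\chi)}.
\]
The choice $\chi^2=\av{U^2}$ gives the upper bound on $Q$. The expression tends to infinity as $\chi\to0$ and as $\chi\to\infty$, so it has a minimizer $\chi$. Put $u=U/\chi$ and $\phi=u^2/(1+u^2)$. Since $u\psi'(u)=\frac32\phi\,\psi(u)$, stationarity means $\av{\phi\,\psi(u)}=\frac23\av{\psi(u)}$. The Cauchy--Schwarz inequality and the bound $(1-\phi)\psi(u)\le1$ then give
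\begin{equation}\label{eq:stat}
\av{\phi^2\psi(u)}\ge\tfrac49\av{\psi(u)},\qquad\av{|u|^{3/2}}\le\av{\psi(u)}\le3.
\end{equation}
In particular $\chi\le Q(U)\le3\chi$, and the lower bound on $Q$ follows.

The variable $U_+^i/\chi$ is Gaussian with mean $au^i$ and standard deviation at most $s(|u^i|+\iota)$, where
\[
\iota=\frac{2|h|}{\chi}+\frac1N\Big(\sum_l(u^l)^2\Big)^{1/2}\le6c_1+3N^{-1/3}.
\]
Here we bounded the $\ell^2$ norm by the $\ell^{3/2}$ norm and used \eqref{eq:stat}. Since $0\le\psi''\le3/2$, the expectation of $\psi$ under a Gaussian increases with the variance, at rate at most $3/4$. For $\iota\le1$, using $s^2\le\Gamma$ and $\max\{1,|u|\}\le\psi(u)$, we get
\begin{equation}\label{eq:compare}
\bbE\psi(U_+^i/\chi)\le\bbE\psi\big((a+s\xi)u^i\big)+3\Gamma\iota\,\psi(u^i),\qquad\xi\sim\CN(0,1).
\end{equation}

Let $Y=(a+s\xi)^2-1$. Then $\bbE Y=\theta-1$ and $\psi((a+s\xi)u^i)=\psi(u^i)(1+\phi^iY)^{3/4}$. The set where $||a+s\xi|-1|\le s/2$ consists of two intervals of values of $\xi$, each of length $1$. Its probability is at most $2/\sqrt{2\pi}<4/5$. Since $|Y|\ge||a+s\xi|-1|$, this gives $\bbE\min\{Y^2,1\}\ge s^2/20$. We also have
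\[
(1+t)^{3/4}\le1+\tfrac34t-\tfrac1{32}\min\{t^2,1\}\qquad(t\ge-1),
\]
because the left-hand side is concave, with second derivative at most $-1/16$ on $(-1,1]$. As $\Gamma=1-\theta+s^2$, it follows that
\[
\bbE(1+\phi^iY)^{3/4}\le1-\tfrac34\phi^i(1-\theta)-\frac{(\phi^i)^2s^2}{640}\le1-\frac{(\phi^i)^2\Gamma}{640}.
\]
Use the same $\chi$ as a competitor in the definition of $Q(U_+)$. By \eqref{eq:stat} and \eqref{eq:compare},
\[
\bbE Q(U_+)\le\big(1-\Gamma/1440+3\Gamma\iota\big)Q(U).
\]
This proves the claim if $N_0$ is large enough and $c_1$ is small enough.

\textbf{Few particles, $N\le N_0$.}
Take $Q(U)=\av{U^2}^{1/2}$. A direct computation gives
\[
\bbE Q(U_+)^2=a^2Q(U)^2+s^2(1-1/N)\big(Q(U)^2+h^2\big)\le\big(1-\Gamma/N_0+\Gamma c_1^2\big)Q(U)^2.
\]
The claim follows from Jensen's inequality, after decreasing $c_1$ if necessary.
\end{proof}

\section{Conclusions}\label{sec:concl}

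The consensus point of a narrow CBO swarm takes gradient steps up to errors of lower order. The size and the sign of these steps are determined by the parameters and the initial width. At critical noise the step size is constant, and among mean-square stable schemes GD can be followed on its own time scale precisely in a window of order $\tau\log(1/\tau)$ below $\lambda\Delta t=2$.

These results describe the local behavior of CBO. They say nothing about the crossing of energy barriers by a wide swarm. The converse does not cover $\theta>1$, and we have not optimized the power of $M$ in \eqref{eq:par}, which governs the dependence on the dimension.

\end{document}
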